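# A GLOBAL IMPLICIT DETERMINANT METHOD AND THE NUMBER OF LINEAR SOLVES NEEDED FOR UNIVARIATE HERMITIAN EIGENVALUE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many linear solves are needed to find the global minimum or maximum of the $l$-th largest eigenvalue of an $n\times n$ Hermitian matrix $A(\omega)$ over an interval. The family is analytic, normalized in a fixed complex neighborhood of the interval, and satisfies $A''(\omega)\succeq-\gamma I$. Nothing is assumed about multiplicities, gaps or initial guesses. In exact arithmetic, a randomized implicit determinant method reaches accuracy $\varepsilon$ with $l(1+\sqrt{\gamma/\varepsilon})\operatorname{polylog}(n/\varepsilon)$ shifted solves and matrix-vector products. For linear families this is $l\operatorname{polylog}(n/\varepsilon)$, although the objective is non-convex. Conversely, when $n$ exceeds a fixed power of $l/\varepsilon$, every adaptive randomized algorithm needs $\Omega(l(1+\sqrt{\gamma/\varepsilon}))$ such operations.

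*Mathematics subject classification:* 15A18, 65F15, 65Y20, 90C26.

*Key words:* Eigenvalue optimization, Global optimization, Implicit determinant method, Bordered matrix, Query complexity.

## 1. Introduction

Consider an analytic family of Hermitian matrices $A(\omega)\in\mathbb C^{n\times n}$ with eigenvalues $\lambda_1(\omega)\ge\dots\ge\lambda_n(\omega)$. Fix an index $l$ and a closed interval $J$, and write $\varphi(\omega)=\lambda_l(\omega)$. We study the global problem

$$\varphi^*=\min_{\omega\in J}\varphi(\omega)\qquad\text{or}\qquad \varphi^*=\max_{\omega\in J}\varphi(\omega).\tag{1.1}$$

The stable radius, the $H_\infty$ norm and the Crawford number all lead to (1.1); see [11]. So does the membership test for the rank-$l$ numerical range [17], which by homogeneity reduces to four linear families. For $1<l<n$, the function $\varphi$ is in general non-smooth and has several local extrema, even when $A$ is linear.

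Level-set methods [3, 5] find global optima, but they compute all eigenvalues of a large matrix in each step. The support function method [20] is global when a lower bound on the second derivative of the objective is available. The subspace method [13] treats every $l$. It converges globally for minimization, but may stop at a local maximum for maximization. The fast rates proved for it and for related methods [13, 14, 16, 19] are local. Minimizing $\lambda_1$ of a linear family is a convex problem, and for that case fast global methods are known; see, e.g., [25]. For general $l\ge2$ and unstructured linear families, we know of no global method whose number of solves is polylogarithmic in $n$ and $1/\varepsilon$.

The implicit determinant method (IDM) of Spence and Poulton [23], developed further in [8, 9], replaces eigenvalue computations by bordered linear systems. Gong and Su [11] applied it to (1.1). They proved local quadratic convergence at non-degenerate extrema of multiplicity one or two, with a different algorithm for each multiplicity. Their work raises the question of how many linear solves (1.1) requires when neither a good initial guess nor the multiplicity is known.

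In this paper we answer that question. For normalized analytic families with $A''\succeq-\gamma I$, the worst-case number of shifted solves and matrix-vector products needed for accuracy $\varepsilon$ is

$$l\,\bigl(1+\sqrt{\gamma/\varepsilon}\,\bigr),\tag{1.2}$$

up to factors polylogarithmic in $n/\varepsilon$. The upper bound is attained for every $n$ by a randomized IDM in exact arithmetic (Theorems 2.1 and 3.1). The lower bound holds for all adaptive randomized algorithms once $n$ exceeds a fixed power of $l/\varepsilon$ (Theorem 4.1).

Thus the non-convexity caused by sorting the eigenvalues costs only logarithmic factors. If $A$ is linear, or more generally $A''\succeq0$, then optimizing $\lambda_l$ globally takes about as many solves as evaluating it at one point. The number of distinct matrices to be factorized is then polylogarithmic for every $l$. Negative curvature of $A$ itself, in contrast, forces the factor $\varepsilon^{-1/2}$.

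The upper bound rests on one constant border that is valid on a whole interval. Related ideas are the bound of Binding and Volkmer [2] on the intersections of a line with the first $l$ eigencurves, and the Krein matrix of Kapitula [15]. We construct the border by randomized subspace iteration [12, 21] with successively refined shifts, as in [10].

Lower bounds for algorithms that use only products appear in [1, 4, 6, 7, 22, 24]. We borrow the use of rotation invariance from [6], and the comparison of Wishart matrices from [4, 24]. The additional difficulty here is that a solve may use any shift, including one inside the spectrum.

Section 2 treats convex families and Section 3 general families. Section 4 proves the lower bounds.

## 2. Implicit Determinant Method for Convex Case

We use the following normalization.

**Assumption 2.1.** *We have $J\subseteq[-1,1]$. The function $A$ is holomorphic near the set $\{z:\operatorname{dist}(z,J)\le1\}$ and satisfies $\|A(z)\|\le1$ on it. For $\omega\in J$, the matrix $A(\omega)$ is Hermitian and $A''(\omega)\succeq-\gamma I$, where $\gamma\in[0,2]$ is given.*

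Cauchy's estimates give $\|A'\|\le1$ and $\|A''\|\le2$ on $J$, so $\gamma=2$ is always admissible. Any analytic family can be brought to this form by rescaling and cutting its interval into finitely many pieces.

A *query* specifies $\omega\in J$ and $b\in\mathbb C^n$. It is either a *product*, $A(\omega)b$ or $A'(\omega)b$, or a *solve* $(A(\omega)-\lambda I)^{-1}b$ with $\lambda\in\mathbb C$. A solve with a singular matrix returns "singular". Arithmetic is exact, and random numbers are available. An *$\varepsilon$-solution* of (1.1) is a pair $(\hat\omega,\hat\lambda)$ with

$$|\hat\lambda-\varphi^*|\le\varepsilon,\qquad|\varphi(\hat\omega)-\hat\lambda|\le\varepsilon .$$

Let $\varepsilon,\delta\in(0,1/2]$, where $\delta$ is the allowed failure probability, and put

$$\eta=\varepsilon/5,\qquad \Lambda=\log(2/\eta),\qquad L=\log\frac{2n}{\varepsilon\delta}.$$

We write "$H\le t$ on $S$" if $x^{\mathrm H}Hx\le t\|x\|^2$ for all $x\in S$. The number of negative eigenvalues of $H$ is $\nu(H)$. In the rest of this section, $\gamma=0$.

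### 2.1. A border for a whole interval

Let $C$ have orthonormal columns, and let the columns of $Q$ be an orthonormal basis of $S=\ker C^{\mathrm H}$. As in [11, Eq. (3.17)], consider

$$M(\omega,\lambda)\begin{bmatrix}X\\F\end{bmatrix}\equiv\begin{bmatrix}A(\omega)-\lambda I&C\\C^{\mathrm H}&0\end{bmatrix}\begin{bmatrix}X\\F\end{bmatrix}=\begin{bmatrix}0\\I\end{bmatrix}.\tag{2.1}$$

In this subsection we fix $t\in[-2,2]$, $\lambda=t+2\eta$ and $[a,b]\subseteq J$, and suppose that

$$A(a)\le t+\eta\quad\text{and}\quad A(b)\le t+\eta\quad\text{on }S.\tag{2.2}$$

**Proposition 2.1.** *For every $\omega\in[a,b]$, the matrix $M(\omega,\lambda)$ is nonsingular. If $\tilde F$ is Hermitian and $\|\tilde F-F(\omega)\|\le\eta$, then*

$$\nu(\tilde F)\ge l\ \Rightarrow\ \varphi(\omega)>t,\qquad\quad \nu(\tilde F)<l\ \Rightarrow\ \varphi(\omega)\le t+3\eta.\tag{2.3}$$

*Proof.* Each function $x^{\mathrm H}A(\omega)x$ is convex. Hence (2.2) gives
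$$P(\omega):=Q^{\mathrm H}(\lambda I-A(\omega))Q\succeq\eta I\qquad\text{on }[a,b].$$
It follows that $M$ is nonsingular. Substituting $X=C+QY$ in (2.1) yields

$$F(\omega)=\lambda I-C^{\mathrm H}A(\omega)C-C^{\mathrm H}A(\omega)Q\,P(\omega)^{-1}Q^{\mathrm H}A(\omega)C.\tag{2.4}$$

Put $E=\tilde F-F(\omega)$. Then $\tilde F$ is the Schur complement of $P(\omega)$ in $\lambda I-A(\omega)+CEC^{\mathrm H}$. So $\nu(\tilde F)$ counts the eigenvalues of $A(\omega)-CEC^{\mathrm H}$ above $\lambda$. Weyl's inequality gives (2.3). □

The bound $P\succeq\eta I$ alone only shows that $F$ is analytic in a strip of width about $\eta$. Concavity of $P$ gives a much larger region.

**Proposition 2.2.** *Let $c\in(a,b)$ and $\rho=\min(c-a,b-c)$. The function (2.4) is holomorphic and bounded in norm by $3/\eta$ on the disc $|z-c|\le\rho/(12\Lambda)$.*

*Proof.* Let $G(z)=P(c)^{-1/2}P(z)P(c)^{-1/2}-I$. For real $|s|\le\rho$,
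$$0\preceq P(c+s)\preceq P(c+s)+P(c-s)\preceq2P(c).$$
Hence $\|G\|\le1$ on the real diameter of the disc $|z-c|\le\rho$. On the whole disc, $\|G(z)\|\le\|P(z)-P(c)\|/\eta\le e^{\Lambda}$.

In either half disc, the harmonic measure of the arc, seen from a point with $|z-c|=\theta\rho$, is at most $(4/\pi)\arctan\theta\le2\theta$. Apply the two-constants theorem to $x^{\mathrm H}G(z)y$ for unit vectors $x,y$. It gives $\|G(z)\|\le e$ for $|z-c|\le\rho/(2\Lambda)$.

Since $G(c)=0$, the Schwarz lemma gives $\|G(z)\|\le e/6<1/2$ for $|z-c|\le\rho/(12\Lambda)$. There $\|P(z)^{-1}\|\le2/\eta$, and so $\|F(z)\|\le4+2/\eta\le3/\eta$. □

Let $\Gamma$ be the grid that divides $J$ into $\lceil2/\eta\rceil$ equal cells. It is never enumerated.

**Proposition 2.3.** *Let $a,b\in\Gamma$, and let $C$ have $k$ columns. From the values of $F$ at $O(\Lambda^3)$ points, which depend only on $a,b,\Gamma,\eta$, one can partition $\Gamma\cap[a,b]$ into runs of consecutive points and correctly mark each run either "$\varphi>t$" or "$\varphi\le t+3\eta$". This takes $k^4\Lambda^{O(1)}$ arithmetic operations.*

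*Proof.* Mark $a$ and $b$ directly by (2.3). For $c\in(a,b)$, let $r=\rho/(12\Lambda)$ and $I_c=[c-r/5,c+r/5]$. Choose centres whose distances from the nearer endpoint grow by the factor $1+1/(60\Lambda)$. Then $O(\Lambda^2)$ intervals $I_c$ cover the remaining grid points.

On $I_c$, interpolate $F$ at $D$ equispaced nodes by a Hermitian matrix polynomial $\tilde F$. By Proposition 2.2 and Hermite's integral formula, the error is at most $\frac54\,2^{-D}\cdot3/\eta$. This is at most $\eta/2$ for some $D=O(\Lambda)$.

Compute $\det(\tilde F(\omega)+sI)$ by interpolation in $\omega$. Let $g(\omega)$ be the coefficient of the lowest power of $s$ that does not vanish identically. It has degree at most $kD$. On an interval without zeros of $g$, the rank of $\tilde F$ is constant, and therefore so is its inertia.

Using a Sturm sequence for $g$, bisect the set of grid points in $I_c$ until each run is a single point or spans an interval without zeros. This gives $O(kD\Lambda)$ runs. One $LDL^{\mathrm H}$ factorization per run determines its mark by (2.3). Where intervals overlap, keep either mark. These steps cost $k^4\Lambda^{O(1)}$ operations. □

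### 2.2. Choice of the border

The next algorithm either finds a border at one point or shows that many eigenvalues exceed $t$ there. We write $H_S$ for the compression of $H$ to $S$. Only a basis of $S^\perp$ is stored.

**Algorithm 2.1.** Construction of a border

**Require:** $H=A(\omega)$, a level $t\in[-2,2]$, integers $k,p$.

1. Set $S=\mathbb C^n$ and $m=4$.
2. **While** $m>\eta$:
   - If $\dim S\le k$, set $S=\{0\}$ and leave the loop.
   - Let $R=m((t+2m)I-H_S)^{-1}$. Draw a matrix $G$ with $k$ independent standard complex Gaussian columns in $S$. Let $Z$ be an orthonormal basis of the range of $R^pG$.
   - If $Z^{\mathrm H}HZ\succ tI$, **return** $Z$.
   - Replace $S$ by $S\cap\ker Z^{\mathrm H}$ and $m$ by $m/2$.
3. **Return** an orthonormal basis $C$ of $S^\perp$.

**Lemma 2.1.** *Let $0<\delta'<1$. For a suitable $p=O(\log(n/(\eta\delta')))$, the following holds except with probability $O(\Lambda\delta')$. Algorithm 2.1 returns either*

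(i) *a matrix $Z$ with $k$ orthonormal columns and $Z^{\mathrm H}HZ\succ tI$, or*

(ii) *a matrix $C$ with $O(k\Lambda)$ columns such that $H\le t+\eta$ on $\ker C^{\mathrm H}$.*

*Proof.* There are $O(\Lambda)$ passes. We show that each pass, with probability at least $1-\delta'$, either returns $Z$ or preserves the invariant "$H\le t+m$ on $S$". The invariant holds initially.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $H_S$. An eigenvalue $t+sm$ corresponds to the eigenvalue $1/(2-s)$ of $R$. In the eigenbasis, split $G$ into its first $k$ rows $G_1$ and the rest $G_2$.

A column of $G_1$ lies within distance $s$ of the span of the others with probability at most $s^2$. Together with Markov's inequality for $\|G_2\|_F^2$, this gives $\|G_2G_1^{-1}\|\le2n^2/\delta'$ with probability at least $1-\delta'$. Choose $p$ so that
$$\theta=(2n^2/\delta')(20/21)^p\quad\text{satisfies}\quad\theta^2<\eta/32.$$

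Suppose first that $\mu_k>t+m/4$. A vector $R^pGG_1^{-1}v$ has norm at least $(4/7)^p\|v\|$. Its component along the eigenvalues at most $t+m/8$ has norm at most $(8/15)^p\|G_2G_1^{-1}\|\|v\|$. So every unit vector $y$ in the range of $Z$ satisfies
$$y^{\mathrm H}Hy\ge t+m/8-4\theta^2>t,$$
and the algorithm returns $Z$.

Now suppose that $\mu_k\le t+m/4$. Let $U_+$ consist of the eigenvectors with eigenvalue above $t+m/3$. After scaling, the corresponding columns of $R^pGG_1^{-1}$ equal $U_++E$, where
$$\|E\|\le(4/7)^p\|G_2G_1^{-1}\|(5/3)^p\le\theta.$$
A unit vector $x\in S\cap\ker Z^{\mathrm H}$ therefore has $\|U_+^{\mathrm H}x\|\le\theta$. Hence $x^{\mathrm H}Hx\le t+m/3+m\theta^2\le t+m/2$. □

For minimization, outcome (i) lets us discard one side of $\omega$.

**Lemma 2.2.** *Let $Z$ have $2l-1$ orthonormal columns, with $Z^{\mathrm H}A(\omega)Z\succ tI$. If $\nu(Z^{\mathrm H}A'(\omega)Z)\ge l$, then $\varphi>t$ on $J\cap(-\infty,\omega]$. Otherwise $\varphi>t$ on $J\cap[\omega,\infty)$.*

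*Proof.* The range of $Z$ contains an $l$-dimensional subspace on which $A'(\omega)$ is negative in the first case, and nonnegative in the second. On this subspace use $A(\omega')\succeq A(\omega)+(\omega'-\omega)A'(\omega)$, and apply the Courant–Fischer theorem. □

After running Algorithm 2.1 with $k=2l-1$ at a grid point, we label that point *left* or *right* according to the side discarded, or *border* in case (ii). We add a fictitious *left* point before the grid and a fictitious *right* point after it. The labels need not be monotone. Still, bisection finds two adjacent points of which the first is *left* and the second is not, after computing $O(\Lambda)$ labels. The same holds symmetrically for *right*.

### 2.3. Algorithm

**Algorithm 2.2.** Global implicit determinant method for convex case

**Require:** $A$, $J$, $l$, $\varepsilon$, $\delta$. **Ensure:** an $\varepsilon$-solution of (1.1), with probability at least $1-\delta$.

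1. Draw $\tau$ uniformly from $(0,1)$. Set $t_-=\tau-2$ and $t_+=\tau+1$. Let $\hat\omega$ be any grid point.
2. **While** $t_+-t_->\eta$, set $t=(t_-+t_+)/2$ and perform step 3 or step 4.
3. *Maximization.* Run Algorithm 2.1 with $k=l$ at the endpoints $a,b$ of $J$.
   - If one run has outcome (i), let $\hat\omega$ be that endpoint and set $t_-=t$.
   - Otherwise let $C$ be an orthonormal basis for the span of both borders, and apply Proposition 2.3. If some point is marked "$\varphi>t$", store it as $\hat\omega$ and set $t_-=t$. If not, set $t_+=t$.
4. *Minimization.* By bisection, find a point $a$ that is not *left* and follows a *left* point. Find a point $b$ that is not *right* and precedes a *right* point. Compute each label at most once for this $t$.
   - If $a>b$, or $a$ is *right*, or $b$ is *left*, set $t_-=t$.
   - Otherwise combine the borders at $a$ and $b$ as in step 3, and apply Proposition 2.3. If some point is marked "$\varphi\le t+3\eta$", store it as $\hat\omega$ and set $t_+=t$. If not, set $t_-=t$.
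5. **Return** $\hat\omega$ and $\hat\lambda=t_-$.

**Theorem 2.1.** *Let Assumption 2.1 hold with $\gamma=0$. With probability at least $1-\delta$, Algorithm 2.2 returns an $\varepsilon$-solution of either problem in (1.1). It uses $O(lL^5)$ queries and $(nl^2+l^4)L^{O(1)}$ other arithmetic operations. Its solves involve only $O(L^4)$ distinct matrices, all Hermitian.*

*A variant without solves has the same accuracy and success probability, and uses $l\varepsilon^{-1/2}L^{O(1)}$ products.*

*Proof.* There are $O(\Lambda)$ levels and $O(\Lambda^2)$ calls of Algorithm 2.1. Take $\delta'$ to be a small multiple of $\delta/\Lambda^3$. Then $p=O(L)$, and all calls succeed with probability at least $1-\delta$.

Let $\psi^*$ be the optimum of $\varphi$ on $\Gamma$. Since $\|A'\|\le1$, we have $|\psi^*-\varphi^*|\le\eta$. In step 4, Lemma 2.2 shows that every grid point with $\varphi\le t$ lies in $[a,b]$. It also shows that there is no such point in the first branch of that step. Whenever Proposition 2.3 is applied, condition (2.2) holds.

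It follows that both $\psi^*$ and $\varphi(\hat\omega)$ remain in $(t_-,t_++3\eta]$ throughout. At termination this interval has length at most $4\eta$, so the output is an $\varepsilon$-solution.

All parameters $\omega$ that can occur lie in a finite set independent of $\tau$. All shifts have the form $\tau+s$, with $s$ in another such set. Hence every matrix $A(\omega)-\lambda I$ that is used is nonsingular with probability one.

By block elimination, $j$ systems with the matrix $M(\omega,\lambda)$ cost $j$ solves plus one solve per column of $C$. Applying $R$ to a vector is one such system. So a call of Algorithm 2.1 costs $O(lL^2)$ queries, with $O(L)$ distinct matrices. An application of Proposition 2.3 costs $O(lL)$ solves at each of $O(L^3)$ points. Summing over the levels gives the query bounds. The remaining work consists of operations on matrices of size $n\times O(lL)$ and the work in Proposition 2.3.

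For the variant, note that $(t+2m)I-H_S$ has spectrum in $[m,11]$. Chebyshev iteration replaces $R$ by a polynomial in $H_S$ of degree $O(\eta^{-1/2})$, whose eigenvalues have relative error at most $1/200$. The proof of Lemma 2.1 then holds with $0.97$ in place of $20/21$.

Likewise $P(\omega)$ has spectrum in $[\eta,4]$. A polynomial of degree $O(\eta^{-1/2}\Lambda)$ in $P(\omega)$ gives a Hermitian approximation of (2.4) with error at most $2^{-D}\eta/2$. The Lebesgue constant of $D$ equispaced nodes is at most $2^D$. So the total error in Proposition 2.3 remains at most $\eta$. □

## 3. Implicit Determinant Method for Non-convex Case

On a short interval, a scalar shift makes the family convex and changes $\varphi$ very little. Put $\kappa=1+\sqrt{\gamma/\varepsilon}$.

**Theorem 3.1.** *Under Assumption 2.1, an $\varepsilon$-solution of either problem in (1.1) can be computed with probability at least $1-\delta$ using $O(\kappa lL^5)$ queries and $\kappa(nl^2+l^4)L^{O(1)}$ other arithmetic operations. The solves involve $O(\kappa L^4)$ distinct matrices.*

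*Proof.* Split $J$ into $O(\kappa)$ intervals of half-length $h\le1$, where $\gamma h^2\le\varepsilon$. On the interval with centre $c$, define
$$A_c(z)=\tfrac15\Bigl(A(z)+\tfrac\gamma2(z-c)^2I\Bigr).$$
This family satisfies Assumption 2.1 on that interval with $\gamma=0$. A query to $A_c$ costs one query to $A$, and $\|5A_c-A\|\le\varepsilon/2$ on the interval.

Apply Theorem 2.1 to each $A_c$ with accuracy $\varepsilon/10$, dividing $\delta$ equally among the intervals. After the computed values are multiplied by $5$, we have an $\varepsilon$-solution for $A$ on each interval. The pair with the best computed value is an $\varepsilon$-solution on $J$. □

## 4. Lower Bounds

Algorithms in this section are arbitrary measurable, adaptive, randomized procedures. Only their queries are counted. We first show that it is expensive to find the multiplicity of one isolated eigenvalue. We then place many such problems along the interval.

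### 4.1. The multiplicity of an isolated eigenvalue

Fix $0<\xi\le1/8$. A query with *pole* $z\in\mathbb C\cup\{\infty\}$ to a Hermitian matrix $H$ returns $\rho_z(H)b$, where
$$\rho_z(x)=(x-z)^{-1},\qquad\rho_\infty(x)=x.$$
It returns "singular" if $z$ is an eigenvalue. We give this query the *weight*

$$w(z)=\begin{cases}1,&|z|\le8\xi,\\[1mm] \dfrac{4}{\log(1/\xi)}\sqrt{\dfrac{\xi}{\min(|z|,1)}},&|z|>8\xi.\end{cases}\tag{4.1}$$

Note that $w\le1$. We need a sampling inequality that allows poles on the unit circle.

**Lemma 4.1.** *Let $0<\zeta<1$, $d\ge1$ and $N\ge4\pi d^2/(1-\zeta)$. Let $\psi$ be a rational function of degree at most $d$ without poles in the open unit disc. If $|\psi|\le1$ at the $N$-th roots of unity, then $|\psi(\zeta)|\le11$.*

*Proof.* Write $\psi=f/g$, where $\deg f\le d$ and $g(u)=\prod_{i=1}^d(1-\alpha_iu)$ with $|\alpha_i|\le1$. Put $r=1-(1-\zeta)/d$ and $\psi_1(u)=f(u)/g(ru)$. For $|v|\le1$ we have $|1-v|/|1-rv|\le2/(1+r)$. Thus $|\psi_1|\le(2/(1+r))^d\le2$ at the roots of unity.

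The poles $a_i$ of $\psi_1$ have modulus at least $1/r$. Bernstein's inequality for rational functions [18] gives, for $|u|=1$,
$$|\psi_1'(u)|\le\sum_{i=1}^d\frac{|a_i|^2-1}{|u-a_i|^2}\,\|\psi_1\|_\infty\le\frac{2d}{1-r}\|\psi_1\|_\infty .$$
Here the norm is the maximum on the circle, and a pole at infinity contributes $1$ to the sum.

Every point of the circle is within arc length $\pi/N$ of a root of unity. Hence $\|\psi_1\|_\infty\le2+\frac12\|\psi_1\|_\infty$, and so $|\psi_1(\zeta)|\le4$. Finally,
$$|g(r\zeta)/g(\zeta)|\le\Bigl(1+\frac{1-r}{1-\zeta}\Bigr)^d\le e .\qquad\square$$

**Proposition 4.1.** *Let $l,q\ge1$. There are two distributions on Hermitian matrices, called type $l-1$ and type $l$, with the following properties.*

1. *The matrices have the same order, bounded by a fixed polynomial in $q,l,1/\xi$.*
2. *A matrix of type $r$ has the eigenvalue $\xi$ with multiplicity $r$, and all its other eigenvalues lie in $[-1,0]$.*
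3. *Suppose an algorithm always makes at most $q$ queries, of total weight at most $l/20$. Then its acceptance probabilities on the two types differ by at most $1/4$.*

*Proof.* The function $x(u)=(1-u)^2/(4u)$ maps the unit disc conformally onto the complement of $[-1,0]$ in the Riemann sphere. It maps the unit circle onto $[-1,0]$. Let $\zeta\in(0,1)$ satisfy $x(\zeta)=\xi$; then $1-\zeta\ge\sqrt\xi/2$. Put
$$N=\lceil4\pi(6q)^2/(1-\zeta)\rceil .$$
Let $x_1,\dots,x_N$ be the images of the $N$-th roots of unity, listed with repetitions.

The diagonal matrix $D_r$ consists of the blocks $x_iI_m$, $1\le i\le N$, and $\xi I_r$. The large integer $m$ is chosen in Step 4. For $r=l-1$ we enlarge the first block by one, so that the orders agree. A matrix of type $r$ is $H=UD_rU^{\mathrm H}$, with $U$ Haar distributed on the unitary group.

We may assume that no pole is an $x_i$ or $\xi$. The reply to such a query is known in advance, unless $l=1$ and $z=\xi$. That query exceeds the allowed weight.

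*Step 1: reduction to Gram matrices.* Let $g_1,\dots,g_q$ be independent standard complex Gaussian vectors. For a rational function $f$ with values in $\mathbb C^q$, put $v_f=\sum_af_a(D_r)g_a$. If $r=l$, then

$$v_f^{\mathrm H}v_{\tilde f}=\sum_{i=1}^Nf(x_i)^{\mathrm H}W_i\tilde f(x_i)+f(\xi)^{\mathrm H}W_*\tilde f(\xi).\tag{4.2}$$

Here $W_1,\dots,W_N,W_*$ are independent $q\times q$ complex Wishart matrices. Each $W_i$ has $m$ degrees of freedom, and $W_*$ has $r$. For $r=l-1$ the same formula holds with $W_1$ replaced by $W_1+g_0g_0^{\mathrm H}$, where $g_0\in\mathbb C^q$ is an independent Gaussian vector.

Sample $U$ gradually, keeping a list of the vectors $Uv_f$ determined so far. Given this list, $U$ is Haar distributed between the two orthogonal complements.

At step $t$, the right-hand side $b$ has at most one direction orthogonal to the list. The preimage of this direction under $U$ can be generated by projecting $g_t$ off the listed $v_f$ and normalizing. Thus $U^{\mathrm H}b=v_h$, where $h$ is a combination of a constant vector and the earlier functions. Its coefficients are determined by $b$ and the inner products (4.2).

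The reply is $Uv_{\rho_zh}$. Its component in the span of the list and the length of its other component are again determined by (4.2). The direction of the other component is uniform.

So the algorithm can be simulated, with auxiliary randomness independent of $r$, by a player in the following game. Let $V_0$ be the space of constant functions with values in $\mathbb C^q$. At step $t$ the player chooses $z_t$ and $h_t\in V_{t-1}$, and
$$V_t=V_{t-1}+\operatorname{span}\{\rho_{z_t}h_t\}.$$
The player is told the form (4.2) on $V_t$, for each $t\ge0$. We fix the auxiliary randomness. We also let the player stop if the data are inconsistent or the allowed weight would be exceeded.

*Step 2: a bound at the isolated eigenvalue.* We construct Blaschke–Potapov products $B_t(u)$, unitary for $|u|=1$, such that $B_t(u)f(x(u))$ has no pole in the open disc for any $f\in V_t$.

Let $B_0=I$. If $z_t\in[-1,0]$, let $B_t=B_{t-1}$ and $\beta_t=1$. Otherwise $z_t=x(p)$ for one $p$ in the disc, and $\rho_{z_t}(x(u))$ has a simple pole at $p$. Choose a unit vector $y$ whose span contains the value of $B_{t-1}(u)h_t(x(u))$ at $p$. Set
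$$b_p(u)=\frac{u-p}{1-\bar pu},\qquad B_t=\bigl(I+(b_p-1)yy^{\mathrm H}\bigr)B_{t-1},\qquad\beta_t=\frac1{|b_p(\zeta)|}.$$
The new factor cancels the pole.

The matrices $T_t=B_t(\zeta)^{-1}B_t(\zeta)^{-\mathrm H}$ satisfy

$$T_0=I,\qquad T_t=T_{t-1}+a_ta_t^{\mathrm H}\preceq\beta_t^2T_{t-1},\tag{4.3}$$

where $a_t=(\beta_t^2-1)^{1/2}B_{t-1}(\zeta)^{-1}y$, or $a_t=0$ if $\beta_t=1$.

To estimate $\beta_t$, use the coordinate $s=(1-u)/(1+u)$. Then $s^2=x/(1+x)$ and
$$\beta_t=|s(\zeta)+\overline{s(p)}|\,/\,|s(\zeta)-s(p)|.$$
Moreover $s(\zeta)^2\le\xi$ and $|s(p)|^2\ge\frac12\min(|z_t|,1)$. If $|z_t|>8\xi$, then $\sigma=s(\zeta)/|s(p)|\le1/2$, and

$$\log\beta_t\le\log\frac{1+\sigma}{1-\sigma}\le2.2\,\sigma\le w(z_t)\log(1/\xi).\tag{4.4}$$

Let $\mathcal L_t$ be the real span of the functions $\Phi(x)=f(x)f(\bar x)^{\mathrm H}$ with $f\in V_t$. Its dimension is at most $4q^2$. Give it the Euclidean norm
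$$\|\Phi\|^2=\sum_i\|\Phi(x_i)\|_F^2.$$
This is a norm, because the entries of $\Phi$ have degree at most $2q$ and there are more than $2q$ distinct nodes.

For $\Phi\in\mathcal L_t$, put $\Psi(u)=B_t(u)\Phi(x(u))B_t(\bar u)^{\mathrm H}$. For unit vectors $y,y'$, the function $y^{\mathrm H}\Psi y'$ has degree at most $6q$ and no pole in the open disc. It is bounded by $\|\Phi\|$ at the roots of unity. Lemma 4.1 gives $\|\Psi(\zeta)\|\le11\|\Phi\|$. Therefore

$$|\operatorname{tr}(W'\Phi(\xi))|\le11\,\|\Phi\|\operatorname{tr}(W'T_t)\qquad\text{for all }W'\succeq0.\tag{4.5}$$

*Step 3: few directions are amplified.* We maintain subspaces $S_t\subseteq\mathbb C^q$, starting from $S_0=\mathbb C^q$, such that $T_t\le\xi^{-2}$ on $S_t$. They are updated after the player's choice and before the reply.

- If $|z_t|\le8\xi$, let $S_t=S_{t-1}\cap a_t^\perp$. This removes at most one direction.
- Otherwise, remove from $S_{t-1}$ the eigenvectors of the compression of $T_t$ whose eigenvalues exceed $\xi^{-2}$.

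Consider the logarithm of the determinant of the compression of $T_t$ to $S_t$. It starts at zero and stays nonnegative, since $T_t\succeq I$. A step of the first kind does not increase it, by interlacing. In a step of the second kind, the rank-one update (4.3) increases it by at most $2\log\beta_t$. Each removal then decreases it by more than $2\log(1/\xi)$. By (4.4), the total number of removed directions is at most
$$\sum_tw(z_t)\le l/20.$$

Let $E_t$ have the orthonormal directions removed up to step $t$ as its columns. Split
$$W_*=W_t^\circ+W_t',\qquad W_t^\circ=W_*E_t(E_t^{\mathrm H}W_*E_t)^{+}E_t^{\mathrm H}W_* .$$
The part $W_t^\circ$ is determined by $E_t$ and $W_*E_t$. The Schur complement $W_t'$ has range in $S_t$ and satisfies $0\preceq W_t'\preceq W_*$. Hence (4.5) gives

$$|\operatorname{tr}(W_t'\Phi(\xi))|\le11\,\xi^{-2}\,\|\Phi\|\operatorname{tr}W_*,\qquad\Phi\in\mathcal L_t.\tag{4.6}$$

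*Step 4: the other directions are hidden.* Regard $W=(W_1,\dots,W_N)$ as a point of the Euclidean space $\mathcal E$ of $N$-tuples of Hermitian matrices. Identify $\Phi$ with $(\Phi(x_i))_i\in\mathcal E$.

Apply the Gram–Schmidt process to the nested spaces $\mathcal L_t$, obtaining $\Phi_1,\Phi_2,\dots$. Let $t(j)$ be the step at which $\Phi_j$ appears. The player's data are equivalent to the numbers
$$Y_j=\langle\Phi_j,W\rangle+\operatorname{tr}\bigl(W^\circ_{t(j)}\Phi_j(\xi)\bigr)+\Delta_j.$$
Here $\Delta_j=\operatorname{tr}(W'_{t(j)}\Phi_j(\xi))$, with the additional term $g_0^{\mathrm H}\Phi_j(x_1)g_0$ if $r=l-1$. Define the *ideal game* by deleting all the $\Delta_j$.

By (4.6) and Bessel's inequality, every run satisfies
$$\Bigl(\sum_j\Delta_j^2\Bigr)^{1/2}\le22q\,\xi^{-2}\operatorname{tr}W_*+\|g_0\|^2 .$$
By Markov's inequality, the right side is at most $\Delta=100(22q^2l\xi^{-2}+q)$ with probability at least $0.99$. Fix $W_*$ and $g_0$ for which this holds.

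At the end of a run, complete the $\Phi_j$ to an orthonormal basis of $\mathcal E$ by a fixed rule, and append the coordinates $\langle\Phi_j,W\rangle$ to the data. In either game, $\Phi_j$ and the offset in $Y_j$ depend only on $Y_1,\dots,Y_{j-1}$. By Fubini's theorem and induction, the map $W\mapsto(Y_j)$ is therefore a bijection that preserves Lebesgue measure.

Compose the map for the original game with the inverse of the map for the ideal game. The result is the measure-preserving bijection
$$\chi(W)=W+\sum_j\Delta_j\Phi_j .$$
It moves points by at most $\Delta$, and the ideal game on $\chi(W)$ has the same data as the original game on $W$. If $\pi$ is the density of $W$, the total variation distance between the two games is thus at most

$$\mathbb E\,\bigl(1-\pi(\chi(W))/\pi(W)\bigr)_+ .\tag{4.7}$$

On positive definite tuples, $\pi(W)\propto\prod_i(\det W_i)^{m-q}e^{-\operatorname{tr}W_i}$. The gradient of $\log\pi$ has components $(m-q)W_i^{-1}-I$. Also $\mathbb E\|W_i-mI\|_F^2=q^2m$.

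So, with probability at least $0.99$, every point within distance $\Delta$ of $W$ lies within distance
$$\varrho=10q\sqrt{Nm}+q\sqrt{Nq}+\Delta$$
of the tuple $((m-q)I)_i$. If $m\ge4\max(q,\varrho)$, the gradient has norm at most $2\varrho/m$ at all these points. Choose $m$, polynomial in $q,l,1/\xi$, so that in addition $2\varrho\Delta/m\le0.01$. Then (4.7) is at most $0.02$. For each type, the original and ideal games are therefore within total variation distance $0.03$.

*Step 5: comparison of the ideal games.* The law of $W$ does not depend on the type. Given $W$, the ideal game uses $W_*$ only through $k\le l/20$ products with adaptively chosen orthonormal vectors. If $l<20$ there are none, and the two ideal games coincide.

In general we use the Bartlett decomposition. After $i-1$ products, the remaining Schur complement is a Wishart matrix with $r-i+1$ degrees of freedom, independent of the past. The next product reveals a Gamma variable of shape $r-i+1$, together with independent Gaussian variables whose law does not depend on $r$.

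The Gamma densities of shapes $a+1$ and $a$ have ratio $x/a$. By Jensen's inequality, their Kullback–Leibler divergence is at most $\log(1+1/a)\le1/a$. The chain rule bounds the divergence between the ideal games by $(l/20)/(l-l/20)=1/19$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt{38}<0.17$.

Adding the two errors from Step 4 gives $0.23<1/4$. □

### 4.2. Lower bounds for eigenvalue optimization

**Lemma 4.2.** *Let $H_1,\dots,H_K$ be independent matrices as in Proposition 4.1, and fix $r\in\{l-1,l\}$. Suppose an algorithm always makes at most $q$ queries to each matrix, of total weight at most $Kl/300$ over all matrices. Then it cannot satisfy both of the following:*

- *it accepts with probability at least $2/3$ when all matrices have type $r$;*
- *for every $j$, it accepts with probability at most $1/3$ when only $H_j$ has the other type.*

*Proof.* Suppose it satisfies both. When all matrices have type $r$, some $H_j$ receives expected weight at most $l/300$. Its weight exceeds $l/20$ with probability at most $1/15$.

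Given one unknown matrix, use it as $H_j$, sample the other matrices, and run the algorithm. Reject just before the weight on $H_j$ would exceed $l/20$. The acceptance probabilities on the two types differ by at least $1/3-1/15>1/4$. This contradicts Proposition 4.1. □

**Theorem 4.1.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $J=[-1,1]$, $l\ge1$, $0\le\gamma\le2$, $0<\varepsilon\le10^{-3}$ and $n\ge(l/\varepsilon)^{c_1}$. Fix either problem in (1.1). Suppose a randomized algorithm estimates $\varphi^*$ within $\varepsilon$, with probability at least $2/3$, for every family of order $n$ satisfying Assumption 2.1. Then in the worst case it makes at least*
$$c_0\,l\,\bigl(1+\sqrt{\gamma/\varepsilon}\,\bigr)$$
*queries. If it uses only products, it makes at least $c_0\,l/\sqrt\varepsilon$ queries, even when $\gamma=0$.*

*Proof.* Suppose the algorithm makes at most $q$ queries. We may assume $1\le q\le l/\varepsilon$. Put $\xi=100\varepsilon$.

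For $\gamma>0$, define $d$ by $\gamma d^2/2=\xi$. Place $K=\lfloor2/d\rfloor+1$ points $\omega_j$ with spacing $d$ symmetrically about $0$. They lie in $J$, and each point of $J$ is within $d/2$ of one of them. For $\gamma=0$, take $K=1$ and $\omega_1=0$. In both cases $K$ is at least a constant multiple of $\kappa$, and $K\le1+2/\sqrt\xi$. Set
$$A(\omega)=\frac1{10}\bigoplus_{j=1}^K\Bigl(H_j-\frac\gamma2(\omega-\omega_j)^2I\Bigr),$$
and append a block $-I$ to reach order $n$. This family satisfies Assumption 2.1.

For maximization, suppose all blocks have type $l-1$. At any $\omega$, at most one block of $10A(\omega)$ has eigenvalues above $3\xi/4$. So $10\varphi^*\le3\xi/4$. If instead $H_j$ has type $l$, then $10\varphi(\omega_j)\ge\xi$.

For minimization, if all blocks have type $l$, then $10\varphi^*\ge3\xi/4$. If instead $H_j$ has type $l-1$, then $\varphi(\omega_j)\le0$.

In both problems the optimal values differ by at least $\xi/40>2\varepsilon$. Hence the algorithm performs the test described in Lemma 4.2.

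A query to $A$ is simulated by at most one query to each $H_j$. We claim that their total weight is $O(1)$. This is clear for $\gamma=0$. For a product it follows from $Kw(\infty)=O(1)$. For a solve with $\gamma>0$, the poles are
$$z_j=10\lambda+\frac\gamma2(\omega-\omega_j)^2=\frac\gamma2(\omega_j-\alpha)(\omega_j-\alpha'),$$
where $\alpha,\alpha'\in\mathbb C$ do not depend on $j$.

Let $s_j=\operatorname{dist}(\omega_j,\{\operatorname{Re}\alpha,\operatorname{Re}\alpha'\})/d$, so that $|z_j|\ge\xi s_j^2$. Each interval $[i,i+1)$ contains at most four of the $s_j$. By (4.1),
$$\sum_jw(z_j)\le12+\frac4{\log(1/\xi)}\sum_{s_j\ge3}\Bigl(\frac1{s_j}+\sqrt\xi\Bigr)\le12+\frac{16(1+\log K)+4K\sqrt\xi}{\log(1/\xi)}=O(1).$$
The total weight of a run is therefore $O(q)$, and Lemma 4.2 gives $q=\Omega(Kl)$.

For the last statement, use the construction with $\gamma=0$ and $K=1$. A product has weight $O(\sqrt\xi)$, so Lemma 4.2 gives $q=\Omega(l/\sqrt\xi)$. □

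The stable radius of $B$ is $\min_{\omega\in\mathbb R}\sigma_{\min}(B-\imath\omega I)$. It corresponds to a middle eigenvalue of the linear family
$$A(\omega)=\begin{bmatrix}0&B-\imath\omega I\\(B-\imath\omega I)^{\mathrm H}&0\end{bmatrix}.\tag{4.8}$$
Here $l=n/2$, so Theorem 2.1 does not give a small number of solves. In fact no polylogarithmic bound is possible.

**Corollary 4.1.** *Let $\varepsilon$ be sufficiently small. Estimating the stable radius within $\varepsilon$, with probability at least $2/3$, requires $\Omega(\varepsilon^{-1/2})$ queries to (4.8) with real $\omega$. This holds even for normal stable matrices with $\|B\|\le2$ and order polynomial in $1/\varepsilon$.*

*Proof.* Use Proposition 4.1 with $l=1$ and $\xi=3\varepsilon$. Let $K=\lfloor\xi^{-1/2}\rfloor$, $\omega_j=j\sqrt\xi$ and
$$B=\bigoplus_{j=1}^K\bigl(H_j+(\imath\omega_j-2\xi)I\bigr).$$
The stable radius is at least $2\xi$ if all blocks have type $0$. It equals $\xi$ if one block has type $1$.

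We have $(A-\lambda I)^{-1}=(A+\lambda I)(A^2-\lambda^2I)^{-1}$. So a query to (4.8) needs at most six queries to each $H_j$, with poles among $\infty$ and
$$z_j^\pm=2\xi\pm\sqrt{\lambda^2-(\omega-\omega_j)^2}.$$
Let $s_j=\operatorname{dist}(\omega_j,\{\omega\pm\operatorname{Re}\lambda\})/\sqrt\xi$. For $s_j\ge1$ we have $|z_j^\pm|\ge s_j\sqrt\xi/2>8\xi$. Hence $w(z_j^\pm)=O(\xi^{1/4}s_j^{-1/2}+\sqrt\xi)$.

Again each interval $[i,i+1)$ contains at most four of the $s_j$, so the weights sum to $O(1)$. Lemma 4.2 shows that $\Omega(K)$ queries are needed. □

## 5. Conclusions

For normalized analytic families of sufficiently large order, expression (1.2) gives the number of solves and products needed for the global problem (1.1), up to factors polylogarithmic in $n/\varepsilon$. An implicit determinant method attains it for minimization and maximization, at any multiplicity. For convex families the count is $l$ up to such factors, and it is $l/\sqrt\varepsilon$ when only products are allowed.

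The analysis assumes exact arithmetic, and we report no numerical experiments. We have not optimized the logarithmic factors or the $l^4$ term, and we do not claim that Corollary 4.1 is sharp. A rounding error analysis of Algorithm 2.2 remains to be done.

## References

[1] A. Bakshi and S. Narayanan, Krylov methods are (nearly) optimal for low-rank approximation, arXiv:2304.03191.

[2] P. Binding and H. Volkmer, Eigencurves for two-parameter Sturm–Liouville equations, *SIAM Rev.*, **38** (1996), 27–48.

[3] S. Boyd and V. Balakrishnan, A regularity result for the singular values of a transfer matrix and a quadratically convergent algorithm for computing its $L_\infty$-norm, *Systems Control Lett.*, **15** (1990), 1–7.

[4] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, arXiv:1911.02212.

[5] R. Byers, A bisection method for measuring the distance of a stable matrix to the unstable matrices, *SIAM J. Sci. Statist. Comput.*, **9** (1988), 875–881.

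[6] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, Query lower bounds for log-concave sampling, arXiv:2304.02599.

[7] M. Dereziński, E.N. Epperly and R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

[8] M.A. Freitag and A. Spence, A Newton-based method for the calculation of the distance to instability, *Linear Algebra Appl.*, **435** (2011), 3189–3205.

[9] M.A. Freitag, A. Spence and P. Van Dooren, Calculating the $H_\infty$-norm using the implicit determinant method, *SIAM J. Matrix Anal. Appl.*, **35** (2014), 619–635.

[10] D. Garber, E. Hazan, C. Jin, S.M. Kakade, C. Musco, P. Netrapalli and A. Sidford, Faster eigenvector computation via shift-and-invert preconditioning, *Proc. ICML*, 2016.

[11] S. Gong and Y. Su, Implicit determinant method for solving an Hermitian eigenvalue optimization problem, *J. Comput. Math.*, **41** (2023), 1117–1136.

[12] N. Halko, P.G. Martinsson and J.A. Tropp, Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions, *SIAM Rev.*, **53** (2011), 217–288.

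[13] F. Kangal, K. Meerbergen, E. Mengi and W. Michiels, A subspace method for large-scale eigenvalue optimization, *SIAM J. Matrix Anal. Appl.*, **39** (2018), 48–82.

[14] F. Kangal and E. Mengi, Nonsmooth algorithms for minimizing the largest eigenvalue with applications to inner numerical radius, *IMA J. Numer. Anal.*, **40** (2020), 2342–2376.

[15] T. Kapitula, The Krein signature, Krein eigenvalues, and the Krein oscillation theorem, *Indiana Univ. Math. J.*, **59** (2010), 1245–1276.

[16] D. Kressner, D. Lu and B. Vandereycken, Subspace acceleration for the Crawford number and related eigenvalue optimization problems, *SIAM J. Matrix Anal. Appl.*, **39** (2018), 961–982.

[17] C.-K. Li and N.-S. Sze, Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations, *Proc. Amer. Math. Soc.*, **136** (2008), 3013–3023.

[18] X. Li, R.N. Mohapatra and R.S. Rodriguez, Bernstein-type inequalities for rational functions with prescribed poles, *J. London Math. Soc.*, **51** (1995), 523–531.

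[19] T. Lu, Y. Su and Z. Bai, 2D eigenvalue problem III: Convergence analysis of the 2D Rayleigh quotient iteration, arXiv:2303.05357.

[20] E. Mengi, E.A. Yildirim and M. Kilic, Numerical optimization of eigenvalues of Hermitian matrix functions, *SIAM J. Matrix Anal. Appl.*, **35** (2014), 699–724.

[21] C. Musco and C. Musco, Randomized block Krylov methods for stronger and faster approximate singular value decomposition, *Proc. NIPS*, 2015.

[22] M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, *Proc. STOC*, 2018.

[23] A. Spence and C. Poulton, Photonic band structure calculations using nonlinear eigenvalue techniques, *J. Comput. Phys.*, **204** (2005), 65–81.

[24] W. Swartworth and D.P. Woodruff, Optimal eigenvalue approximation via sketching, arXiv:2304.09281.

[25] A.L. Wang and F. Kılınç-Karzan, The generalized trust region subproblem: Solution complexity and convex hull results, *Math. Program.*, **191** (2022), 445–486.
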